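# Optimal Provable Robustness of Smoothed Quantum Classifiers on Entangled Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical randomized smoothing has a tight, dimension-free robustness radius because every attack reduces to a test between two shifted Gaussians. Weber et al. reduced quantum certification to quantum hypothesis testing, and evaluated the smoothed certificate for one qubit. Here we determine the certificate for arbitrarily many, arbitrarily entangled systems. Each is smoothed by the same finite-dimensional channel, and the adversary applies small local rotations of bounded $\ell_2$ norm. If the generators lie in the Kraus span of the channel, the attainable pairs of benign and adversarial class probabilities converge to those of an explicit bosonic Gaussian model. Otherwise no dimension-free radius exists. This is a local asymptotic normality theorem for testing channels with unrestricted entangled probes. For depolarization the limit is a single thermal mode and its displacement, and we bound the error independently of the numbers of qubits and classes. The resulting radius is tight and is the largest among qubit channels of equal entanglement fidelity. At high confidence it is strictly smaller than the Gaussian radius suggested by the quantum Fisher information.

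## I. INTRODUCTION

Adding noise to the input of a classifier makes its predictions provably stable. Cohen, Rosenfeld and Kolter [1] showed that if the top class has probability $p_A$ under Gaussian noise of width $s$, then no perturbation of Euclidean norm below $s\,\Phi^{-1}(p_A)$ changes the prediction. This radius is optimal and does not depend on the dimension.

Weber, Liu, Li, Zhang and Zhao [2] found the quantum version of the underlying principle: robustness is governed by quantum hypothesis testing (QHT) between the benign and the adversarial state. They also proposed smoothing by quantum channels, and computed the tight certificate for a depolarized pure qubit. On $n$ qubits their condition is a semidefinite program of exponential size, which depends on an input state that the defender usually does not know. Other guarantees come from quantum differential privacy [3–6] or from transferring classical smoothing to the encoding [7]. The noise channel has also been optimized against a privacy-based bound [8]. These works give sufficient conditions, and do not identify the worst case over entangled inputs.

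That worst case is a problem of channel discrimination: how well can $n$ uses of a noisy channel be told from $n$ uses of a slightly rotated one? Quantum metrology gives a partial answer. The optimal Fisher information was bounded in Refs. [9, 10] and determined asymptotically by Zhou and Jiang [11]. A certificate, however, needs the whole trade-off between the two types of error, and we will see that the Fisher information does not determine it.

For product states the trade-off follows from local asymptotic normality [12]; the classical counterpart in privacy is Ref. [13]. Two recent works on quantum capacity are close in technique. Ahmed et al. [14] obtain Gaussian channels from qubit channels restricted to symmetric inputs with few excitations. Mao and Fang [15] approximate one additive observable on arbitrary inputs by a mixture of Gaussians. To our knowledge, the limiting trade-off over all inputs and all measurements has been unknown even for the depolarizing channel.

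In this work we determine it for every finite-dimensional channel (Table I). The key observation is that certain observables of the *environment* have mean zero for every input. Their collective fluctuations cannot be squeezed by any choice of input, and every classifier commutes with them. We prove that this is asymptotically the only constraint on a classifier.

| Smoothing channel | Limiting test | Result |
|---|---|---|
| Arbitrary | Vacuum against a coherent state, with restricted measurements | Theorem 1 |
| Depolarization | Thermal against displaced thermal state | Theorem 2, Corollary 1 |
| Phase damping | Two classical Gaussians | Corollary 2 |
| Amplitude damping | Two coherent states | Corollary 2 |

*Table I. Summary of results. All are tight in the limit of small individual rotations. The last two rows concern rotations about $Z$.*

‘Results’ sets up the threat model and states the theorems, and ‘Discussion’ describes their limits. The theorems are proved in ‘Methods’ and the corollaries in two Supplementary Notes.

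## II. RESULTS

### A. Preliminaries

*Notation.* We write $\Phi$ for the standard normal distribution function and $d_{\rm H}$ for the Hausdorff distance. Inner products are antilinear in the first argument. As in Ref. [2], the optimal type-II error is
$$\beta^*_\alpha(\sigma,\rho)=\min\{\mathrm{Tr}[\rho(\mathbb 1-T)]:\ 0\le T\le \mathbb 1,\ \mathrm{Tr}[\sigma T]\le\alpha\}.$$

*Smoothed classifiers.* Let $\mathcal N$ be a channel between finite-dimensional systems $A$ and $B$. The benign input $\sigma$ is any state of $A^{\otimes n}\otimes R$, where the register $R$ is neither attacked nor smoothed. An attack is a list $\mathbf H=(H_1,\dots,H_n)$ of Hermitian operators. It produces $\rho=U\sigma U^\dagger$ with $U=\bigotimes_j e^{-iH_j}$. We put $\|\mathbf H\|_2^2=\sum_j\|H_j\|^2$ and $\|\mathbf H\|_\infty=\max_j\|H_j\|$.

A classifier with a finite set $\mathcal C$ of classes is a POVM $\{T_c\}$. It predicts the most likely class, and its benign and adversarial scores are
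$$y_c=\mathrm{Tr}[T_c\,\mathcal N^{\otimes n}(\sigma)],\qquad y'_c=\mathrm{Tr}[T_c\,\mathcal N^{\otimes n}(\rho)].$$
Let $\mathcal R(\mathbf H)$ be the set of all pairs $(\mathbf y,\mathbf y')$ as $R$, $\sigma$ and $\{T_c\}$ vary. It is convex, since $R$ can hold a classical flag. This set determines every certificate that uses only the benign scores.

*Robustness radius.* On qubits we write $H_j=\frac12\theta_j\,\vec n_j\cdot(X,Y,Z)$ with unit axes $\vec n_j$. For $1/2<p_A<1$, the *diffuse radius* $r_*(p_A)$ is the supremum of those $r$ for which some $\varepsilon>0$ has the following property. For all $n$, all inputs and all classifiers,
$$y_c\ge p_A,\quad \|\theta\|_2\le r,\quad \|\theta\|_\infty\le\varepsilon\quad\Longrightarrow\quad y'_c>1/2 .$$

All our guarantees hold in particular without $R$. If $\mathcal N$ has positive quantum capacity, so do the tightness statements about $r_*$, because $R$ can be encoded in additional smoothed sites that the adversary leaves alone. For depolarization this covers $p\le1/4$, by the hashing bound [16].

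*Bosonic modes.* On the Fock space $\Gamma(\mathfrak h)$ over a finite-dimensional space $\mathfrak h$, let $W(w)=\exp(a^\dagger(w)-a(w))$ and $|w\rangle=W(w)|0\rangle$. Then $W(w)W(w')=e^{-i\,\mathrm{Im}\langle w,w'\rangle}W(w+w')$. The matrix element $\langle f|W(w_1)\cdots W(w_l)|f'\rangle$ is the exponential of
$$\langle f,f'\rangle-\tfrac12\|f\|^2-\tfrac12\|f'\|^2+\sum_i\big(\langle f,w_i\rangle-\langle w_i,f'\rangle-\tfrac12\|w_i\|^2\big)-\sum_{i<i'}\langle w_i,w_{i'}\rangle. \tag{1}$$
For a real subspace $M$, let $M'=\{w:\mathrm{Im}\langle w,m\rangle=0\text{ for all }m\in M\}$. By Araki's duality [17], the commutant of $W(M)$ is the von Neumann algebra generated by $W(M')$.

### B. Robustness condition from a Gaussian limit

Choose linearly independent Kraus operators $K_i$ for $\mathcal N$, and let $V=\sum_iK_i\otimes|i\rangle$ be the dilation $A\to B\otimes E$. For an operator $k$ on $E$ write $\hat k=V^\dagger kV$, and define
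$$\mathcal S=\{\hat k\}=\mathrm{span}\{K_i^\dagger K_{i'}\},\qquad \mathcal K=\{k=k^\dagger:\hat k=0\}.$$
Thus $\mathcal S$ is the Kraus span, and $\mathcal K$ consists of the environment observables with mean zero on every input.

For Hermitian $H\in\mathcal S$ choose a Hermitian $g_H$, depending linearly on $H$, with $\hat g_H=H$. Put
$$D_H=i(g_HV-VH),\qquad\text{so that}\quad V^\dagger D_H=0 .$$
This is the gauge used in Refs. [9–11].

Given single-site states $\boldsymbol\tau=(\tau_1,\dots,\tau_n)$ with purifications $\psi_j\in A\otimes A'$, let $\mathfrak n=(\mathrm{ran}\,V)^\perp\otimes A'$. In $\mathfrak n^{\oplus n}$ define
$$\xi=\bigoplus_jD_{H_j}\psi_j,\qquad M=\bigoplus_j\{ikV\psi_j:k\in\mathcal K\}. \tag{2}$$
Call a POVM on $\Gamma(\mathfrak n^{\oplus n})$ *admissible* if it commutes with $W(M)$. Let $\mathcal G_{\boldsymbol\tau}(\mathbf H)$ be the set of pairs of outcome distributions of admissible POVMs in the states $|0\rangle$ and $|\xi\rangle$. Finally set
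$$\mathcal G(\mathbf H)=\overline{\mathrm{conv}}\ \bigcup_{\boldsymbol\tau}\mathcal G_{\boldsymbol\tau}(\mathbf H).$$

These sets do not depend on the choices made. Changing $g_H$ moves $\xi$ by an element of $M$. Enlarging a purifying system adds modes that are orthogonal to $M$ and in the vacuum under both hypotheses.

**Theorem 1 (Gaussian limit).** *Fix a channel $\mathcal N$ and a finite set of classes.*

*(a) For every $r>0$,*
$$\lim_{\varepsilon\to0}\ \sup\ d_{\rm H}\big(\mathcal R(\mathbf H),\mathcal G(\mathbf H)\big)=0,$$
*where the supremum is over all $n$ and all attacks with $H_j\in\mathcal S$, $\|\mathbf H\|_2\le r$ and $\|\mathbf H\|_\infty\le\varepsilon$. If $H_j=x_jH$ with $\sum_jx_j^2=1$, then $\mathcal G(\mathbf H)$ equals the single-site set $\mathcal G(H)$.*

*(b) If $H\notin\mathcal S$, there are attacks $H_j=\theta H$ with $\theta=O(1/n)$, inputs and binary classifiers for which $y_1=1$ and $y'_1\to0$. Hence no dimension-free radius exists.*

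Part (b) is the Heisenberg-scaling construction of Ref. [11], included to complete the dichotomy. Part (a) is the main result. With two classes and $x_j=n^{-1/2}$, it gives a single-letter formula for the entire limiting error trade-off between $\mathcal N^{\otimes n}$ and its rotated version, optimized over entangled probes.

### C. Depolarization smoothing

Let $\mathcal D_p(\sigma)=(1-p)\sigma+p\mathbb 1/2$ with $0<p<1$, and define
$$J=\frac{2(1-p)^2}{p(3-2p)},\qquad \nu=\sqrt{\frac{(2-p)(3-2p)}{2(1-p)^2}},\qquad \lambda=\frac{\nu-1}{\nu+1}.$$
Here $J$ is the known optimal Fisher information per qubit [10, 11]. The second parameter $\nu$ sets a temperature. On one bosonic mode, consider the states
$$\omega_0=(1-\lambda)\lambda^{a^\dagger a},\qquad \omega_r=W(z_r)\,\omega_0\,W(z_r)^\dagger,\qquad z_r=\tfrac r2\sqrt{\nu J}.$$
They take the place of the two Gaussians of Ref. [1].

**Theorem 2 (Thermal robustness bound and tightness).** *Let $\mathcal N=\mathcal D_p$ and $r>0$.*

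*(a) There is a constant $C=C(p,r)$ with the following property. For every $n$, every input, every classifier and every attack with $\|\theta\|_2\le r$, some POVM $\{S_c\}$ on one mode satisfies*
$$\sum_c\Big(\big|y_c-\mathrm{Tr}[S_c\omega_0]\big|+\big|y'_c-\mathrm{Tr}[S_c\omega_r]\big|\Big)\le C\|\theta\|_3 .$$
*The same holds if the $n$ rotated and then depolarized qubits are wires anywhere inside an arbitrary quantum circuit.*

*(b) Conversely, take any POVM $\{S_c\}$ and any sequence of attacks with $\|\theta\|_2=r$ and $\|\theta\|_\infty\to0$. There are inputs and classifiers with $y_c\to\mathrm{Tr}[S_c\omega_0]$ and $y'_c\to\mathrm{Tr}[S_c\omega_r]$.*

Suppose the top score is at least $p_A$ and all others are at most $p_B<p_A$. Applying the QHT argument of Ref. [2] to $\{S_c\}$ shows that the prediction is unchanged whenever
$$\beta^*_{1-p_A+\epsilon}(\omega_0,\omega_r)+\beta^*_{p_B+\epsilon}(\omega_0,\omega_r)>1+2\epsilon,\qquad \epsilon=C\|\theta\|_3 .$$
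Neither $n$ nor the input state appears in this condition.

**Corollary 1 (Optimal radius).** *The equation $\beta^*_{1-p_A}(\omega_0,\omega_r)=1/2$ has a unique solution $r=r_{\rm dep}>0$. For rotations about arbitrary axes:*

1. *The diffuse radius of $\mathcal D_p$ equals $r_{\rm dep}$.*
2. *We have $r_{\rm dep}\le\Phi^{-1}(p_A)/\sqrt J$. As $p_A\to1$, the ratio of the two sides tends to $[\nu\,\mathrm{artanh}(1/\nu)]^{-1/2}<1$.*
3. *No attack with $\|\theta\|_2<r_{\rm dep}/\sqrt\pi$ changes the prediction, however concentrated it is.*
4. *No qubit channel with entanglement fidelity $1-3p/4$ has a diffuse radius larger than $r_{\rm dep}$.*

By part 2, inserting the optimal Fisher information into the classical formula gives an unsound certificate. The effect persists for weak noise, since $\nu\to\sqrt3$ as $p\to0$.

### D. Closed form radii for damping channels

Phase and amplitude damping both have the Kraus operator $\mathrm{diag}(1,\sqrt{1-\gamma})$. The second Kraus operator is $\sqrt\gamma\,|1\rangle\langle1|$ for the former and $\sqrt\gamma\,|0\rangle\langle1|$ for the latter.

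**Corollary 2.** *For $0<\gamma<1$ and rotations about $Z$, the diffuse radii are*
$$r_{\rm phase}=\sqrt{\frac{\gamma}{1-\gamma}}\ \Phi^{-1}(p_A),\qquad r_{\rm amp}=\sqrt{\frac{\gamma}{1-\gamma}\,\ln\frac{1}{\frac12+\sqrt{p_A(1-p_A)}}}\ .$$

The first radius diverges as $p_A\to1$, while the second stays bounded. Two channels tuned to the same optimal Fisher information can therefore have radii in an arbitrarily large ratio.

## III. DISCUSSION

Theorem 1 reduces the worst case over all many-body inputs and classifiers to a Gaussian problem built from one use of the channel. For depolarization, the reduction comes with a finite-size error bound and identifies the best single-qubit smoothing channel for a given disturbance.

The exact radii concern product unitary attacks with small individual rotations. For concentrated attacks under depolarization, Corollary 1 determines the radius only within a factor $\sqrt\pi$. Theorem 1 comes without a rate, and we have not evaluated the constant in Theorem 2. Entangling attacks on disjoint blocks of fixed size are covered by treating each block as a site, but attacks on overlapping blocks remain open. It is also open whether, for general channels, placing the noise inside a circuit leads to a larger limit set than placing it at the input.

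## IV. METHODS

### A. Proof of Theorem 1

The isometry $V_H=e^{ig_H}Ve^{-iH}$ dilates the attacked channel. Expanding the exponentials, with $D=D_H$, gives
$$V_{xH}=V+xD+\tfrac12x^2D_2+O(|x|^3),\qquad V^\dagger D=0,\qquad V^\dagger D_2=H^2-\widehat{g_H^2}=-D^\dagger D. \tag{3}$$

**Lemma 1.** *Suppose a group of sites has $H_j=x_jH$, with $\sum x_j^2=1$ over the group. Replacing the group by one site with generator $H$ and state $\sum x_j^2\tau_j$ can only enlarge $\mathcal G_{\boldsymbol\tau}$. If the $\tau_j$ in the group are equal, the set is unchanged.*

*Proof.* Purify the average state by $\bigoplus_jx_j\psi_j$. In (2), $\xi$ is then unchanged and $M$ shrinks. If the $\psi_j$ are equal, a real rotation of the sites taking $x$ to $(1,0,\dots,0)$ preserves $M$ and moves the whole displacement into one site. This gives the reverse inclusion. ∎

The last sentence of part (a) follows.

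*Step 1: reduction to finitely many generators.* Since $V^\dagger D_H=0$, the derivative of $V_H^\dagger V_{H'}$ in $H'$ vanishes at $H=H'=0$. For small generators this gives
$$\|V_H^\dagger V_{H'}-\mathbb 1\|\le C(\|H\|+\|H'\|)\|H-H'\|.$$
Telescoping over the sites yields
$$\Big\|\bigotimes_jV_{H_j}-\bigotimes_jV_{H'_j}\Big\|^2\le 2C(\|\mathbf H\|_2+\|\mathbf H'\|_2)\,\|\mathbf H-\mathbf H'\|_2 .$$
So $\mathcal R(\mathbf H)$ is continuous in $\|\cdot\|_2$, uniformly in $n$. The same holds for $\mathcal G(\mathbf H)$, since $\|\xi-\xi'\|\le C\|\mathbf H-\mathbf H'\|_2$ and $M$ does not depend on the attack.

Suppose (a) fails along a sequence of attacks. Round the directions $H_j/\|H_j\|$ to a sufficiently fine finite net. Pass to a subsequence on which the total squared weight of each direction converges, and rescale these weights to their limits. By continuity, (a) still fails. Not all limits vanish, since $\mathcal R$ and $\mathcal G$ agree for the zero attack.

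The sites now fall into $l$ types. On type $i$ we have $H_j=x_jH^{(i)}$, with $H^{(i)}$ fixed, $\sum x_j^2=1$ and $\max|x_j|\to0$. By Lemma 1, $\mathcal G(\mathbf H)$ is the fixed compact set $\mathcal G=\mathcal G(H^{(1)},\dots,H^{(l)})$. To reach a contradiction, it suffices to show that all limit points of $\mathcal R(\mathbf H)$ lie in $\mathcal G$ (Step 2), and that every point of $\mathcal G$ is a limit (Step 3).

We index the sequence by $n$ and write the argument for one type. For several types, each single-site object below becomes an $l$-tuple, and each site uses the entry of its type. The Fock spaces are then tensored and the exponents are summed over types.

Put $\mathbf V^u=\bigotimes_jV_{ux_jH}$, where $u=0$ is the benign and $u=1$ the adversarial hypothesis.

*Step 2: every limit point is Gaussian.* Let $\Psi_n$ be the inputs, purified into $R$, and let $\{T_{n,c}\}$ be classifiers whose scores converge.

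**Lemma 2.** *There are a subsequence and a probability measure $\mu$ on the states of $A$ such that, for every operator $F$ on $A$ and uniformly bounded remainders,*
$$\Big\langle\Psi_n,\bigotimes_j\big(\mathbb 1+x_j^2F+O(|x_j|^3)\big)\Psi_n\Big\rangle\longrightarrow\int e^{\mathrm{Tr}[\tau F]}\,d\mu(\tau).$$

*Proof.* By telescoping, the remainders change the tensor product by $O(\sum_j|x_j|^3)\to0$ in norm. Take an informationally complete POVM $\{P_o\}$ and Hermitian $Z_o$ such that $F=\sum_o\mathrm{Tr}[Z_oF]P_o$ for all $F$. Measure every site and put $\tilde\tau=\sum_jx_j^2Z_{o_j}$. Then $\mathbb E\,e^{\mathrm{Tr}[\tilde\tau F]}$ has the form on the left.

The random matrices $\tilde\tau$ are uniformly bounded, so their laws converge to some $\mu$ along a subsequence. If $F\le0$, then $\int e^{s\mathrm{Tr}[\tau F]}d\mu\le1$ for all $s>0$. Using a countable dense set of such $F$, we get $\tau\ge0$ almost surely. Taking $F=s\mathbb 1$ gives $\mathrm{Tr}\,\tau=1$ almost surely. ∎

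Let $G$ be the group of pairs $(k,h)$, with $k\in\mathcal K$ and $h$ Hermitian on $E$, under the product
$$(k,h)(k',h')=\big(k+k',\ h+h'+\tfrac i2[k,k']\big).$$
Define
$$\pi_n(k,h)=\bigotimes_je^{ix_jk+ix_j^2h},\qquad \pi_\tau(k,h)=e^{i\mathrm{Tr}[\tau\hat h]}\,W(ikV\psi_\tau),$$
where $\psi_\tau$ is the canonical purification. The Weyl relations show that $\pi_\tau$ is a representation. By the Baker–Campbell–Hausdorff formula,
$$\|\pi_n(\gamma)\pi_n(\gamma')-\pi_n(\gamma\gamma')\|=O\Big(\sum_j|x_j|^3\Big)\to0\qquad(\gamma,\gamma'\in G). \tag{4}$$
Moreover, $\pi_n$ acts on the environment, so it commutes with $T_{n,c}$.

By (3) and $\hat k=0$, we have $V_{uxH}^\dagger e^{ixk+ix^2h}V_{vxH}=\mathbb 1+x^2F+O(|x|^3)$, where
$$F=i\hat h-\tfrac12\widehat{k^2}+iuD^\dagger kV+ivV^\dagger kD-\tfrac12(u-v)^2D^\dagger D. \tag{5}$$
With $\xi_\tau=D\psi_\tau$, Lemma 2 and (1) therefore give
$$\langle\mathbf V^u\Psi_n,\pi_n(\gamma)\mathbf V^v\Psi_n\rangle\longrightarrow\int\langle u\xi_\tau|\pi_\tau(\gamma)|v\xi_\tau\rangle\,d\mu(\tau). \tag{6}$$

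We next arrange that $\tau$ is a function of the environment state $\eta=\mathrm{Tr}_B[V\tau V^\dagger]$. Since $V^\dagger kD=i\widehat{kg_H}$, all terms of (5) but the last lie in $\mathcal S$. The integrand in (6) is thus a function of $\eta$, multiplied by $\varphi(\tau)=e^{-\|\xi_\tau\|^2/2}$ when $u\neq v$.

Let $\bar\mu$ be the law of $\eta$. The states with a given $\eta$ form a compact convex set. By the intermediate value theorem, for almost every $\eta$ one of them, $\tau(\eta)$, satisfies $\varphi(\tau(\eta))=\mathbb E[\varphi\,|\,\eta]$. The choice can be made measurable, because the continuous map $\tau\mapsto(\eta,\varphi)$ on a compact metric space has a Borel right inverse on its image. Replacing $\mu$ by the law of $\tau(\eta)$ leaves (6) unchanged.

On $L^2(\bar\mu;\Gamma(\mathfrak n))$, let $\pi$ act pointwise by $\pi_{\tau(\eta)}$, and let $\Xi^u(\eta)=|u\xi_{\tau(\eta)}\rangle$. By (4) and (6), the Gram matrices of the vectors $\pi_n(\gamma)\mathbf V^u\Psi_n$ converge to those of the vectors $\pi(\gamma)\Xi^u$. Along a fixed free ultrafilter, the formula
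$$\langle\pi(\gamma)\Xi^u,T_c\,\pi(\gamma')\Xi^v\rangle=\lim_n\,\langle\pi_n(\gamma)\mathbf V^u\Psi_n,T_{n,c}\,\pi_n(\gamma')\mathbf V^v\Psi_n\rangle$$
therefore defines a POVM on the closed span of the latter vectors. It commutes with $\pi$, by (4). Extend it to the whole space by adding to one element the projection onto the orthogonal complement, which is invariant.

The operators $\pi(0,h)$ are multiplications by $e^{i\mathrm{Tr}[\eta h]}$, and they generate $L^\infty(\bar\mu)$. An operator commuting with $L^\infty(\bar\mu)$ acts pointwise [18]. So $T_c$ is given by operators $T_c(\eta)$. For almost every $\eta$, these form a POVM commuting with $\pi_{\tau(\eta)}(k,0)$ for a countable dense set of $k$, and hence for all $k\in\mathcal K$. This POVM is admissible. The limiting scores $\langle\Xi^u,T_c\Xi^u\rangle$ are thus an average of points of the sets $\mathcal G_{\tau(\eta)}$, and lie in $\mathcal G$.

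*Step 3: every Gaussian point is attained.* Since $\mathcal R$ is convex, it suffices to treat a point of $\mathcal G_\tau(H)$. We may assume $\tau>0$. Indeed, by Lemma 1 the set for $(1-s)\tau+s\mathbb 1/\dim A$ contains $\mathcal G_\tau(\sqrt{1-s}\,H)$, which tends to $\mathcal G_\tau(H)$ as $s\to0$.

Identify $A\otimes A'$ with matrices, so that $\psi=\tau^{1/2}$, and put $\Omega=V\psi$. Let $\mathcal B$ be the real space of Hermitian matrices orthogonal to $\psi$. The inner product is real on $\mathcal B$, and
$$\psi^\perp=\mathcal B+i\mathcal B,\qquad \Omega^\perp=V\psi^\perp\oplus\mathfrak n .$$
The next lemma shows that each admissible quadrature can be measured at the output, up to an input quadrature from one fixed commuting family.

**Lemma 3.** *For every $w\in M'\subset\mathfrak n$ there are $b_w\in\mathcal B$ and a Hermitian $O_w$ on $B\otimes A'$ with $iO_w\Omega=Vb_w+w$.*

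*Proof.* On Hermitian $k$, the functional $k\mapsto\mathrm{Re}\langle w,k\Omega\rangle=\mathrm{Im}\langle w,ik\Omega\rangle$ vanishes on $\mathcal K$. It therefore equals $-\mathrm{Tr}[\Theta\hat k]$ for some Hermitian $\Theta$. Taking $k=\mathbb 1$ gives $\mathrm{Tr}\,\Theta=0$. Let $b_w$ be the Hermitian solution of $\tau^{1/2}b_w+b_w\tau^{1/2}=2\Theta$. Then $b_w\in\mathcal B$, and $v=Vb_w+w$ satisfies $\mathrm{Re}\langle v,k\Omega\rangle=0$ for all Hermitian $k$ on $E$.

View $v$ and $\Omega$ as matrices with rows indexed by $B\otimes A'$ and columns by $E$. The last condition says that $\Omega^\dagger v$ is anti-Hermitian. The matrix $\Omega$ is injective, since $\tau>0$ and the Kraus operators are independent. With $\Omega^+=(\Omega^\dagger\Omega)^{-1}\Omega^\dagger$, the operator
$$iO_w=v\Omega^+-(\Omega^+)^\dagger v^\dagger(\mathbb 1-\Omega\Omega^+)$$
is anti-Hermitian and maps $\Omega$ to $v$. ∎

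Choose $b_{-w}=-b_w$ and $O_{-w}=-O_w$. For $f\in\psi^\perp$ define
$$\Psi_n(f)=\bigotimes_j\frac{\psi+x_jf}{\|\psi+x_jf\|},\qquad \mathbf W_n(w)=\bigotimes_je^{ix_jO_w}.$$
By (3), the output vector at a site is $\Omega+x(Vf+u\xi)+x^2\zeta+O(|x|^3)$, where $\langle\Omega,\zeta\rangle=-\frac12\|Vf+u\xi\|^2$. Also $\langle\Omega,O_w\Omega\rangle=0$. Each single-site matrix element below is therefore $1+x_j^2\kappa+O(|x_j|^3)$, where $\kappa$ is expression (1) on $\Omega^\perp$. Multiplying over the sites gives
$$\Big\langle\mathbf V^u\Psi_n(f),\prod_i\mathbf W_n(w_i)\,\mathbf V^u\Psi_n(f')\Big\rangle\to\Big\langle f\Big|\prod_iW(b_{w_i})\Big|f'\Big\rangle\,\Big\langle u\xi\Big|\prod_iW(w_i)\Big|u\xi\Big\rangle. \tag{7}$$

Squeezing removes the first factor. In the Schrödinger representation $\Gamma(\psi^\perp)=L^2(\mathcal B)$, the operators $W(b)$ with $b\in\mathcal B$ are translations. Increasingly wide Gaussians give unit vectors $\phi_m$ with $\|W(b)\phi_m-\phi_m\|\to0$ for every $b\in\mathcal B$. By density, we may take each $\phi_m$ to be a finite combination of coherent vectors $|f\rangle$.

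Use the same combination of the $\Psi_n(f)$, normalized, as the input, with $R=A'^{\otimes n}$. By (7), as $n\to\infty$ and then $m\to\infty$, all joint moments of the $\mathbf W_n(w)$ under hypothesis $u$ tend to those of the $W(w)$ in $|u\xi\rangle$.

It remains to build the classifier. Let $\{T_c\}$ be admissible. By Araki's duality and Kaplansky's density theorem [18], each $T_c^{1/2}$ is a strong limit of Hermitian contractions $P_c$ that are finite combinations of the $W(w)$, $w\in M'$. For a Hermitian tuple $P$ and $\epsilon>0$, define the POVM
$$\mathsf T_c(P)=\Sigma^{-1/2}(P_c^2+\epsilon)\Sigma^{-1/2},\qquad \Sigma=\sum_c(P_c^2+\epsilon).$$
On norm-bounded tuples, $\mathsf T_c$ is a uniform limit of noncommutative polynomials. We can therefore fix $\epsilon$, and then $P$, so that $\mathsf T(P)$ approximates both outcome distributions of $\{T_c\}$ as closely as desired.

Replace each $W(w)$ in $P$ by $\mathbf W_n(w)$. This gives Hermitian tuples $P_n$ on $B^{\otimes n}\otimes R$, bounded uniformly in $n$. By convergence of moments, the scores of $\mathsf T(P_n)$ approach those of $\mathsf T(P)$. This proves (a).

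*Part (b).* The Hilbert–Schmidt component of $H$ orthogonal to $\mathcal S$ is nonzero, Hermitian and traceless. It is thus a positive multiple of a difference $\tau_1-\tau_0$ of states. These have the same environment state, and $\ell=\mathrm{Tr}[H(\tau_1-\tau_0)]>0$.

Purify them by $\psi_0,\psi_1$ with orthogonal reference spaces $R_0,R_1$. Some partial isometry $S$ from $B\otimes R_0$ to $B\otimes R_1$ maps $V\psi_0$ to $V\psi_1$. On the input $(\psi_0^{\otimes n}+\psi_1^{\otimes n})/\sqrt2$, the contraction $O=S^{\otimes n}+S^{\dagger\otimes n}$ has mean
$$\mathrm{Re}\,\langle Ve^{-i\theta H}\psi_1,SVe^{-i\theta H}\psi_0\rangle^n=\mathrm{Re}\big(1+i\ell\theta+O(\theta^2)\big)^n .$$
This equals $1$ at $\theta=0$ and tends to $-1$ at $\theta=\pi/(n\ell)$. Take $T_1=(\mathbb 1+O)/2$. ∎

### B. Proof of Theorem 2

Depolarization commutes with unitaries. We may thus absorb the axes into the input and the circuit, and take all rotations about $Z$. Adding weakly attacked qubits that the classifier ignores, we may also assume $\|\theta\|_2=r$. For $\theta\neq0$ this can be done while at most doubling $\|\theta\|_3$, and the case $\theta=0$ is trivial.

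Put $x_j=\theta_j/r$ and $\delta=\sum_j|x_j|^3$. Constants depend only on $p$ and $r$, and we may assume that $\delta$ is small.

*Step 1: a canonical pair in the environment.* Let $q_0=1-3p/4$, $q_1=p/4$ and $\Delta=\mathrm{diag}(q_0,q_1,q_1,q_1)$. The dilation is
$$V=\sqrt{q_0}\,\mathbb 1\otimes|0\rangle+\sqrt{q_1}\,\big(X\otimes|1\rangle+Y\otimes|2\rangle+Z\otimes|3\rangle\big).$$
Write $X_{03},Y_{03}$ for the Pauli matrices on the span of $|0\rangle,|3\rangle$, and similarly $X_{12},Y_{12}$. Then $\hat X_{03}=2\sqrt{q_0q_1}\,Z$, $\hat Y_{12}=2q_1Z$ and $\hat Y_{03}=\hat X_{12}=0$. The observables
$$k_1=\frac{Y_{03}}{\sqrt{q_0+q_1}},\qquad k_2=\frac{\sqrt{q_0}\,Y_{12}-\sqrt{q_1}\,X_{03}}{\sqrt{q_1(3q_0+q_1)}}$$
satisfy
$$\hat k_1=\hat k_2=0,\qquad \widehat{k_1^2}=\widehat{k_2^2}=\mathbb 1,\qquad \widehat{k_1k_2}=\frac{i(q_0-q_1)}{\sqrt{(q_0+q_1)(3q_0+q_1)}}\,\mathbb 1=\frac i\nu\,\mathbb 1. \tag{8}$$
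Whatever the input, these are the first and second moments of $Q=(a+a^\dagger)/\sqrt\nu$ and $P=-i(a-a^\dagger)/\sqrt\nu$ in the state $\omega_0$.

The attack can also be moved to the environment, as a Radon–Nikodym derivative of channels [19]. Let
$$L(\theta)=\Delta^{-1/2}\big(q_1\mathbb 1+(1-p)|v_\theta\rangle\langle v_\theta|\big)\Delta^{-1/2},\qquad |v_\theta\rangle=\cos\tfrac\theta2\,|0\rangle+i\sin\tfrac\theta2\,|3\rangle.$$
Since $\langle v_\theta|\Delta^{-1/2}V=e^{-i\theta Z/2}$, the attacked channel is $\mathrm{Tr}_E[L(\theta)V\,\cdot\,V^\dagger]$. Moreover,
$$\widehat{L(\theta)}=\mathbb 1,\qquad L(rx)=\mathbb 1+xtk_1+O(x^2),\qquad t=\frac{r(1-p)\sqrt{q_0+q_1}}{2\sqrt{q_0q_1}}. \tag{9}$$
Let $\Psi$ be the final vector of the dilated benign circuit, and let $\mathbf L=\bigotimes_jL(\theta_j)$. Then $y_c=\langle\Psi,T_c\Psi\rangle$ and $y'_c=\langle\Psi,T_c\mathbf L\Psi\rangle$.

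The Gaussian counterpart of $\mathbf L$ is $L=e^{tQ-t^2/2}$. It satisfies
$$\omega_0^{1/2}L\,\omega_0^{1/2}=\omega_r. \tag{10}$$
Indeed, $t^2(1-\nu^{-2})=Jr^2$. Normal ordering then shows that both sides are the unit-trace multiple of $e^{sa^\dagger}\lambda^{a^\dagger a}e^{sa}$, with $s=t\sqrt{\lambda/\nu}=(1-\lambda)z_r$.

*Step 2: comparison of moments.* For $z\in\mathbb R^2$ let
$$\mathbf U(z)=\bigotimes_je^{ix_j(z_1k_1+z_2k_2)},\qquad U(z)=e^{i(z_1Q+z_2P)}.$$

**Lemma 4.** *For $u,v\in\{0,1\}$, $0\le l\le4$ and $z=(z^1,\dots,z^l)$,*
$$\Big|\big\langle\Psi,\mathbf L^u\,\mathbf U(z^1)\cdots\mathbf U(z^l)\,\mathbf L^v\Psi\big\rangle-\mathrm{Tr}\big[\omega_0L^uU(z^1)\cdots U(z^l)L^v\big]\Big|\le C\delta(1+|z|)^3 .$$

*Proof.* Let $\chi(x)$ be the Gaussian expression with $(t,z)$ replaced by $(xt,xz)$. By Wick's formula, $\chi(x)=e^{x^2\kappa}$ with $|\kappa|\le C(1+|z|)^2$. By Cauchy–Schwarz, $|\chi(x)|\le e^{x^2t^2}$. In particular $\prod_j\chi(x_j)=\chi(1)$, and all partial products are bounded.

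The operator on the left is a tensor product $\bigotimes_jG_j$. Taylor's theorem, (8) and (9) give
$$\hat G_j=(1+x_j^2\kappa)\mathbb 1+O\big(|x_j|^3(1+|z|)^3\big).$$
Here the quadratic term of $L(rx)$ drops out because $\widehat{L(\theta)}=\mathbb 1$. The scalar $\chi(x_j)$ obeys the same estimate. For $|x_j|(1+|z|)\le1$ this follows by expansion, and otherwise from the bounds on $\chi$ and $\kappa$.

Order the locations in time, and let $\Psi_j$ be the vector just after location $j$. Put $m_j=\langle\Psi_j,G_1\cdots G_j\Psi_j\rangle$ and $\mathbf L_{<j}=\bigotimes_{i<j}L(\theta_i)$. The circuit never acts on earlier environments, so
$$|m_j-\chi(x_j)m_{j-1}|\le\|\hat G_j-\chi(x_j)\mathbb 1\|\,\|\mathbf L_{<j}^u\Psi_{j-1}\|\,\|\mathbf L_{<j}^v\Psi_{j-1}\|.$$
By (9), $\|\widehat{L(\theta_i)^2}\|\le1+Cx_i^2$. Induction over the locations shows that the last two norms are bounded by a constant. Summing over $j$ proves the lemma. ∎

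*Step 3: construction of the POVM.* We use an approximate form of von Neumann's construction of matrix units from Weyl operators. In the number basis,
$$|0\rangle\langle i|=\int f_i(z)U(z)\,d^2z,\qquad f_i(z)=\frac{\langle i|U(-z)|0\rangle}{\pi\nu}.$$
Since $|f_i(z)|^2=(\pi\nu)^{-2}e^{-|z|^2/\nu}(|z|^2/\nu)^i/i!$, Cauchy–Schwarz gives $\int|f_i|(1+|z|)^3d^2z\le C(i+1)^{5/2}$.

Let $\Pi$ project onto the first $m$ number states. For operators $F=\Pi F\Pi$ define
$$e_i=\int f_i(z)\mathbf U(z)\,d^2z,\qquad \Lambda(F)=\sum_{i,i'<m}F_{ii'}\,e_i^\dagger e_{i'}.$$
The map $\Lambda$ is positive, and its values commute with $T_c$. Hence
$$\mathrm{Tr}[\tilde\omega_cF]=\langle\Psi,T_c\Lambda(F)\Psi\rangle$$
defines positive operators $\tilde\omega_c$ on $\mathrm{ran}\,\Pi$. With $\tilde\omega=\sum_c\tilde\omega_c$, there is a POVM $\{S_c\}$ on the mode such that $\tilde\omega_c=\tilde\omega^{1/2}S_c\tilde\omega^{1/2}$.

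Replacing $\mathbf U$ by $U$ turns $\Lambda(F)$ into $F$. Put $F_u=\Pi L^u\Pi$. Integrating Lemma 4 against the $f_i$ gives
$$\|\tilde\omega-\omega_0\|_1\le C\delta m^C+\lambda^m, \tag{11}$$
$$\|(\Lambda(F_u)-\mathbf L^u)\Psi\|^2\le\|(F_u-L^u)\omega_0^{1/2}\|_2^2+C\delta m^C(1+\|F_u\|)^2. \tag{12}$$

Normal ordering and $\|a\Pi\|\le\sqrt m$ give $\|\Pi L\|^2=\|\Pi L^2\Pi\|\le Ce^{C\sqrt m}$. Also, $L\omega_0L$ is a multiple of a Gaussian state, so its number distribution has an exponential tail. Writing $L^u-F_u=(\mathbb 1-\Pi)L^u+\Pi L^u(\mathbb 1-\Pi)$, we obtain
$$\|F_u\|\le Ce^{C\sqrt m},\qquad \|(F_u-L^u)\omega_0^{1/2}\|_2\le Ce^{-m/C}. \tag{13}$$

Take $m=\lceil C'\ln(1/\delta)\rceil$ with $C'$ large, and consider the chain
$$\langle\Psi,T_c\mathbf L^u\Psi\rangle\approx\mathrm{Tr}[S_c\tilde\omega^{1/2}F_u\tilde\omega^{1/2}]\approx\mathrm{Tr}[S_c\omega_0^{1/2}F_u\omega_0^{1/2}]\approx\mathrm{Tr}[S_c\omega_0^{1/2}L^u\omega_0^{1/2}].$$
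We bound each error after summing over $c$.

- The first is controlled by (12) and (13), since $\sum_c|\langle\Psi,T_c\phi\rangle|\le\|\phi\|$ for every vector $\phi$.
- The second is at most $C\|F_u\|\,\|\tilde\omega^{1/2}-\omega_0^{1/2}\|_2$. It is controlled by (11) and the Powers–Størmer inequality $\|\tilde\omega^{1/2}-\omega_0^{1/2}\|_2^2\le\|\tilde\omega-\omega_0\|_1$.
- The third is controlled by (13).

The total is at most $C\delta^{1/2}e^{C\sqrt{\ln(1/\delta)}}\le C\delta^{1/3}\le C\|\theta\|_3$. Together with (10), this proves (a).

*Step 4: tightness.* We apply Theorem 1 with $H=rZ/2$ and $\tau=\mathbb 1/2$. Multiplying Pauli matrices gives
$$VZ=\Big(\frac{q_0+q_1}{2\sqrt{q_0q_1}}X_{03}+Y_{12}+i\,\frac{q_0-q_1}{2\sqrt{q_0q_1}}Y_{03}\Big)V.$$
Choose $g_H$ to be $r/2$ times the Hermitian part of the bracket. Then $\xi=\frac t2k_1\Omega$.

The space $\mathcal K$ is spanned by $k_1$, $k_2$, $X_{12}$ and operators whose $03$ and $12$ entries vanish. For $k$ of the last two kinds, $\langle k_i\Omega,k\Omega\rangle=\mathrm{Tr}[\Delta k_ik]=0$. A POVM on the two modes spanned by $k_1\Omega,k_2\Omega$ is therefore admissible as soon as it commutes with the unitary groups generated by the fields $a^\dagger(k_i\Omega)+a(k_i\Omega)$.

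By (8) and the Stone–von Neumann theorem, this two-mode space factors as $L^2(\mathbb R)\otimes\mathcal H'$, with the two fields acting as $Q$ and $P$ on the first factor. The vacuum purifies $\omega_0$, and $|\xi\rangle=L^{1/2}|0\rangle$. On $\mathcal H'$, measure the transpose of $\{S_c\}$ in the Schmidt basis. This is admissible, and under hypothesis $u$ it has probabilities $\mathrm{Tr}[S_c\omega_0^{1/2}L^u\omega_0^{1/2}]$. Equation (10) and Theorem 1(a) now give (b). ∎

## SUPPLEMENTARY NOTE 1: PROOF OF COROLLARY 1

*Existence and uniqueness.* Put $\alpha=1-p_A$ and $\beta(r)=\beta^*_\alpha(\omega_0,\omega_r)$. This function is continuous, and $\beta(0)=p_A$. Measuring $Q$ gives unit-variance Gaussians with means $0$ and $r\sqrt J$, so
$$\beta(r)\le\Phi\big(\Phi^{-1}(p_A)-r\sqrt J\big). \tag{14}$$

We show that $\beta$ decreases strictly while it is positive. For $s>0$, a beam splitter with a thermal ancilla turns the pair $(\omega_0,\omega_{\sqrt{r^2+s^2}})$ into $(\omega_0\otimes\omega_0,\omega_r\otimes\omega_s)$. Measure $Q$ on the second mode. Reject the null on an upper tail of null probability $\alpha\epsilon$, and accept it on a lower tail of null probability $(1-\alpha)\epsilon$. Otherwise use the optimal test on the first mode.

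The type-I error is at most $\alpha$. If the two tails have probabilities $P_+$ and $P_-$ under the alternative, the type-II error is at most $P_-+(1-P_+)\beta(r)$. This is below $\beta(r)$ for small $\epsilon$, because $P_-/P_+\to0$. Hence $r_{\rm dep}$ exists and is unique.

*Part 1.* The function $\beta^*_\alpha$ is convex in $\alpha$, and so continuous on $(0,1)$. For $r<r_{\rm dep}$, apply Theorem 2(a) with $\|\theta\|_3^3\le r^2\|\theta\|_\infty$. For $r>r_{\rm dep}$, some test has type-I error below $1-p_A$ and type-II error below $1/2$. Theorem 2(b) turns it into classifiers whose predictions are flipped.

*Part 2.* The inequality follows from (14). Up to thermal ancillas, an interferometer identifies $(\omega_0,\omega_{\sqrt m})$ with $(\omega_0^{\otimes m},\omega_1^{\otimes m})$. The quantum Stein lemma for Gaussian states (see [20]) gives $-\ln\beta^*_{1/2}(\omega_1^{\otimes m},\omega_0^{\otimes m})\sim mD(\omega_1\|\omega_0)$, where
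$$D(\omega_1\|\omega_0)=z_1^2\ln(1/\lambda)=\tfrac12J\nu\,\mathrm{artanh}(1/\nu).$$
Now $r<r_{\rm dep}$ holds exactly when $1-p_A<\beta^*_{1/2}(\omega_r,\omega_0)$. It follows that, as $p_A\to1$,
$$r_{\rm dep}^2\,D(\omega_1\|\omega_0)\sim-\ln(1-p_A)\sim\tfrac12\Phi^{-1}(p_A)^2 .$$

*Part 3.* We combine classical simulation [10] with the Gaussian comparison used in Ref. [13]. The operator $L(\theta)$ is the identity on $|1\rangle,|2\rangle$. On the span of $|0\rangle,|3\rangle$ it has determinant $1$ and trace $2+(1-p)^2\sin^2(\theta/2)/(q_0q_1)$. Hence $e^{-\epsilon_j}\le L(\theta_j)\le e^{\epsilon_j}$, with
$$\epsilon_j=\frac{(1-p)|\theta_j|}{2\sqrt{q_0q_1}}\le\sqrt{2J}\,|\theta_j|.$$
Let $\mathcal M_j$ be the attacked channel at a site with $\theta_j\neq0$. Both $(e^{\epsilon_j}\mathcal D_p-\mathcal M_j)/(e^{\epsilon_j}-1)$ and $(e^{\epsilon_j}\mathcal M_j-\mathcal D_p)/(e^{\epsilon_j}-1)$ are channels. Mixing them with odds $e^{\epsilon_j}:1$ gives $\mathcal D_p$, and with odds $1:e^{\epsilon_j}$ gives $\mathcal M_j$.

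The choice between them can be made by the sign of a unit-variance Gaussian with mean $\pm\mu_j/2$, where $\Phi(\mu_j/2)=e^{\epsilon_j}/(1+e^{\epsilon_j})$. Comparing the Gaussian measures of a square and its inscribed disk gives $4\Phi(s)(1-\Phi(s))\le e^{-s^2/2}$. So $\ln[\Phi/(1-\Phi)]$ has derivative at least $\sqrt{8/\pi}$, and $\mu_j\le\sqrt{\pi/2}\,\epsilon_j$. The Neyman–Pearson lemma yields
$$y'_c\ge\Phi\big(\Phi^{-1}(p_A)-\sqrt{\pi J}\,\|\theta\|_2\big).$$
By part 2, this exceeds $1/2$ when $\|\theta\|_2<r_{\rm dep}/\sqrt\pi$.

*Part 4.* If $\mathcal N$ has entanglement fidelity $1-3p/4$, its Clifford twirl is $\mathcal D_p$. Fix $r>r_{\rm dep}$. Take the flipped classifiers of part 1, with all angles $r/\sqrt n$ about $Z$. Their score pairs are averages of score pairs for $\mathcal N$, under attacks whose axes are independent and uniform over $\pm X,\pm Y,\pm Z$.

Fix $s>0$. With probability tending to one, each axis occurs at most $\lceil(1+s)n/6\rceil$ times. In that event the score pair lies in $\mathcal R(\mathbf H^*)$, where $\mathbf H^*$ is the attack with exactly this many rotations by $r/\sqrt n$ about each axis. By convexity, the average lies within $o(1)$ of $\mathcal R(\mathbf H^*)$. The inequalities in part 1 were strict, so $\mathbf H^*$ flips a prediction for large $n$. Its angle vector has norm tending to $r\sqrt{1+s}$. Let $s\to0$ and $r\to r_{\rm dep}$. ∎

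## SUPPLEMENTARY NOTE 2: PROOF OF COROLLARY 2

By Theorem 1, it suffices to compute $\mathcal G(rZ/2)$.

*Phase damping.* Use the dilation $V=\sqrt{q_+}\,\mathbb 1\otimes|0\rangle+\sqrt{q_-}\,Z\otimes|1\rangle$, with $q_\pm=(1\pm\sqrt{1-\gamma})/2$. Then $\mathcal K$ is spanned by $Y_E$ and $Z_E-\sqrt{1-\gamma}$. With $g_H=rX_E/(2\sqrt\gamma)$ we find
$$\xi=\frac r2\sqrt{\frac{1-\gamma}{\gamma}}\;Y_EV\psi .$$
For every $\tau$, the vector $Y_EV\psi$ has unit norm and $iY_EV\psi\in M$. An admissible POVM, compressed to the vacuum of the other modes, is therefore a function of the displaced quadrature of this mode. That quadrature is a unit-variance Gaussian with mean $0$ or $r\sqrt{(1-\gamma)/\gamma}$.

For $\tau=\mathbb 1/2$, the other generator of $M$ is orthogonal to this mode, so every such function is admissible. Thus $\mathcal G$ is the region of the classical Gaussian pair, and the Neyman–Pearson lemma gives $r_{\rm phase}$.

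*Amplitude damping.* The four products $K_i^\dagger K_{i'}$ are linearly independent. Hence $\mathcal K=\{0\}$, and every POVM is admissible. Up to a multiple of the identity, $H=-r|1\rangle\langle1|$ and $g_H=-(r/\gamma)|1\rangle\langle1|_E$. By (3),
$$\|\xi\|^2=r^2\,\frac{1-\gamma}{\gamma}\,\langle1|\tau|1\rangle .$$
A pair of pure states can be mapped by a channel to any pair with larger overlap. So $\mathcal G$ is the region of two pure states with squared overlap $e^{-r^2(1-\gamma)/\gamma}$.

By Lemma 1 of Ref. [2], two pure states satisfy $\beta^*_{1-p_A}>1/2$ exactly when their squared overlap exceeds $\frac12+\sqrt{p_A(1-p_A)}$. The explicit expression for $\beta^*$ in its proof is strictly below $1/2$ for smaller overlaps. Solving for $r$ gives $r_{\rm amp}$. ∎
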